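# Interactive Search with k Tuples per Question: Nearly Tight Bounds for a Fixed Number of Categorical Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interactive search finds a user's favorite tuple by showing real tuples and asking which one is best. Every value of a categorical attribute has its own unknown utility, so pairwise search needs, in the worst case, a number of questions at least linear in the largest cardinality. This paper determines how much is saved when a question may show $k$ tuples and the user picks one.**

**We assume a linear utility without ties, error-free answers, and a fixed number $d$ of categorical attributes. Suppose that each has at most $s$ values, that there are $m$ numerical attributes of $O(\log n)$ bits, and that $2\le k\le\min\{n,s^d\}$. We prove that the worst-case expected number of questions on $n$ tuples is $\min\{n/k,\ s/k^{1/d}+m\}$, up to factors polylogarithmic in $n$. We also give the corresponding formula for unequal cardinalities. The algorithm is randomized, always returns the exact favorite, and runs in expected polynomial time. The lower bound holds even for algorithms that may err.**

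***Index Terms*—interactive search, categorical attribute, query complexity, hypergraph containers**

## I. Introduction

Consider a site that lists used cars by model, city, price and mileage. Price and mileage are numerical, and one weight each describes how a buyer, Alice, values them. Model and city are categorical. Alice has a separate unknown utility for every model and every city, and there may be thousands of each. Wang, Wong and Xie [1] introduced *Interactive Search with Mixed Attributes (ISM)*, the problem of finding her favorite tuple with as few questions as possible.

Their questions show two tuples, which imposes a hard limit. If $s$ cars differ only in their model, finding the best one takes $s-1$ questions. A site can instead show a page of $k$ cars and let Alice click on one. With a single categorical attribute, this divides the number of questions by about $k$.

With several categorical attributes, it is not clear that pages help, short of paging through the whole dataset. The dataset may contain any subset of the value combinations, so attributes cannot be varied one at a time. A click conveys at most $\log_2 k$ bits and does not rank the tuples that were not clicked.

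We show that, for a fixed number $d$ of categorical attributes with $s$ values each, pages save a factor of $k^{1/d}$ in the worst case, up to polylogarithmic factors. Table I compares the bounds. For $d=2$ and $k=s$, the best earlier bounds are about $s$, and the answer is about $\sqrt s$. Thus the exact favorite can be found with far fewer bits of feedback than there are unknown utilities.

Table I: Worst-case questions on purely categorical data (fixed $d\ge2$, $s$ values per attribute, $2\le k\le n\le s^d$)

| Method | Questions |
|---|---|
| SP-Tree [1], pairwise | $O(s^{2d-2})$ |
| Sieving [4], [6], pairwise | $\tilde O(s)$ |
| Paging through the dataset | $O(n/k)$ |
| This paper | $\tilde\Theta(\min\{n/k,\ s/k^{1/d}\})$ |

**Contributions.** The following results are for linear utilities without ties and error-free answers. For cardinalities $s_1,\dots,s_d$, let $t^*$ be the least $t\ge1$ with $\prod_i\max\{1,s_i/t\}\le k$.

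- For fixed $d$ and $m$ numerical attributes of $b$ bits, algorithm *AR-Filter* (anchors, rulers and filters) finds the favorite on every dataset with $\tilde O(t^*+mb)$ expected questions (Theorem 2).
- We prove a lower bound that, for $b=O(\log n)$, matches the better of AR-Filter and paging up to polylogarithmic factors (Theorem 1 and Corollary 1).
- We develop two tools. The first prunes tuples when we know only that their attribute values have lost certain comparisons (Lemma 2). The second learns from a small sample which comparisons to make (Lemmas 7 and 8).

The results are asymptotic. The hidden exponent of $\log n$ grows exponentially with $d$, and we make no claim about practical performance.

Section II reviews earlier work, and Section III defines the problem and states the lower bound. Section IV develops the pruning rule, Section V presents the algorithm, and Section VI concludes. All proofs are in the Appendix.

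## II. Related Work

Nanongkai et al. [2] and Xie et al. [3] studied interactive search on numerical data, allowing several tuples per question. The former use artificial tuples and the latter use real ones.

Wang et al. [1] added categorical attributes. They obtained $O(s_1+\prod_{i\ge2}s_i^2)$ pairwise questions for categorical data and $O(n)$ for mixed data. Their lower-bound dataset gives every categorical combination its own value in the first attribute. It therefore concerns the regime in which $s_1$ dominates, and does not conflict with our upper bound.

Kane et al. [4] showed that sorting a random sample lets one infer much about the unsampled points. Zhang et al. [5] applied this to approximate favorite tuples. Cohen-Addad et al. [6] applied it to exact optimization: $O(S\log^2S\log n)$ pairwise comparisons find the best of $n$ subsets of an $S$-element set. With $S=\sum_i s_i$, this already settles the purely categorical case $k=2$ up to logarithms. These methods sort a sample at least as large as the dimension, which is too expensive here. Apart from paging, we know of no earlier worst-case bound for exact search that is sublinear in $S$.

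Several of our ideas come from earlier work. The pigeonhole and symmetrization arguments in Lemmas 2 and 3 follow [4]. What is new there is that the sample is much smaller than the dimension and the pruned tuple is constrained from one side only. The outer sampling loop is in the style of Clarkson [7].

Section V-C is an analogue, for ordered levels, of the hypergraph container method [8], [9], and Lemma 1(c) is the usual codegree condition of that method. Nenadov [10] and Kozma and Samotij [11] gave probabilistic versions of containers. Building an indistinguishable model of a distribution by boosting is an idea found in [12].

## III. Problem Definition

### A. Terminologies

The dataset $\mathcal D$ consists of $n\ge2$ distinct tuples. There are $d\ge1$ categorical attributes with at most $s_1\ge\dots\ge s_d$ values. There are $m\ge0$ numerical attributes with integer values in $[0,2^b]$, where $b\ge1$. We identify a tuple with the vector that has one 0/1 coordinate per categorical value and one coordinate per numerical attribute.

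A *user* is a real vector $u$ for which the *costs* $u\cdot p$, $p\in\mathcal D$, are distinct. Cost is negated utility, so this covers the tie-free utility functions of [1]. The entries of $u$ have unlimited precision. The user's *favorite* is the cheapest tuple. The actual user is $w$, and we write $p\prec q$ ("$p$ is better") if $w\cdot p<w\cdot q$.

A *question* shows at most $k$ tuples of $\mathcal D$, where $2\le k\le n$, and the answer is the best of them. A list of $\ell$ tuples can be *scanned* for its best tuple with at most $1+\ell/(k-1)$ questions. It can be sorted with $O(\ell\log\ell)$ questions.

A set $\Gamma$ of comparisons *prunes* a tuple $y$ if no user satisfying $\Gamma$ has favorite $y$. This can be decided by linear programming (LP).

The notation $\tilde O$ hides a factor $c(\log n)^c$, where $c$ depends only on $d$.

### B. Problem k-ISM

**Problem 1 (k-ISM).** Given $\mathcal D$ and $k$, find the favorite of $w$ with as few questions as possible.

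The relevant parameter is
$$t^*=\min\Big\{t\ge1:\prod_{i=1}^d\max\{1,s_i/t\}\le k\Big\}=\max\Big\{1,\ \max_{1\le j\le d}\Big(\frac{s_1\cdots s_j}{k}\Big)^{1/j}\Big\}.$$

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For all $n,k,m,s_1,\dots,s_d$, some dataset of at most $n$ tuples, with 0/1 numerical values, forces
$$c\cdot\min\{n/k,\ t^*+m/\log k\}-1$$
expected questions for some user. This holds for every algorithm that is correct with probability at least $2/3$ for each user.

The hard dataset consists of unrelated blocks, each slightly larger than a page. The rest of the paper shows that no dataset is much harder.

## IV. Pruning from One-Sided Comparisons

One question can show that $k-1$ tuples all lose to a reference tuple. Lower bounds on costs are therefore cheap, provided that few references are used and that they seldom lose. This section shows how to prune with such bounds.

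### A. Grouping the Attributes

Let $t=\lceil t^*\rceil+mb$. We assume $t\le n$, since otherwise scanning $\mathcal D$ suffices. Set
$$\Lambda=\lceil\log_2n\rceil+1,\quad \gamma=\tfrac12\Lambda^{-2^d},\quad \kappa=\frac1{K\Lambda^{2d}},\quad \varepsilon=\frac{\kappa\gamma}{K\Lambda^{d+1}}.$$
Here $K$ is a sufficiently large integer depending only on $d$. Constants in $O(\cdot)$ depend on $d$ but not on $K$.

Strongly correlated attributes should be treated as one attribute. The next lemma chooses which ones to merge.

**Lemma 1.** Let $E_0\subseteq\mathcal D$ be nonempty, and let $\mu(Y)=|Y|/|E_0|$. Without asking questions, we can find $E\subseteq E_0$, disjoint groups $I_1,\dots,I_r$ of categorical attributes ($0\le r\le d$), and numbers $\nu_1,\dots,\nu_r$ as follows. Write $y_i$ for the projection of $y$ on $I_i$, and let $V_i=\{y_i:y\in E\}$.

(a) $\mu(E)\ge\gamma$.

(b) $|V_i|\le\nu_i\le(4d)^dkt$, and each ungrouped categorical attribute takes at most $t$ values in $E$.

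(c) For all $y\in E$ and $\emptyset\ne J\subseteq[r]$,
$$\mu\{y'\in E: y'_j=y_j\text{ for all }j\in J\}\le\frac2t\prod_{j\in J}\frac t{\nu_j}.$$

We call the elements of $V=V_1\cup\dots\cup V_r$ *vertices* and identify them with their 0/1 vectors. A tuple $y\in E$ has vertices $y_1,\dots,y_r$. Note that $|V|=O(kt)$. Put $N=rt/\kappa$.

### B. Anchors and Rulers

A *core* is a set $T$ of at most $N/\varepsilon$ vertices. The *core coordinates* are those used by $T$, those of the ungrouped values occurring in $E$, and the numerical ones. There are $\tilde O(t)$ of them.

Let $L(v)$ be the set of tuples of $E$ that have vertex $v$ and whose other vertices lie in $T$. If $y\in L(v)$, then $y-v$ is supported on core coordinates. For each nonempty $L(v)$ we will choose an *anchor* $q(v)\in L(v)$.

**Example 1.** Let the core contain model $A_0$ and city $B_0$. Suppose that the anchors $(A,B_0)$ and $(A_0,B)$ both lose to the tuple $p=(A_0,B_0)$. Since $(A,B)=(A,B_0)+(A_0,B)-p$, the tuple $(A,B)$ is pruned without being shown. A sparse dataset may have no such short identities, so we need long ones. □

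A *ruler* $\mathcal R$ is a sorted list of tuples $p_1\prec p_2\prec\cdots$. The *level* of $v$ for a user $u$ is the number of $p\in\mathcal R$ with $u\cdot p\le u\cdot q(v)$. It is $0$ if $v$ has no anchor. The level for $w$ is denoted by $\ell(v)$.

**Definition 1.** The combination $(y;\ell_1,\dots,\ell_r)$ is *possible* if some user sorts $\mathcal R$ as $w$ does, gives each $y_i$ a level of at least $\ell_i$, and has favorite $y$. The ruler *refutes* $y$ if $(y;\ell(y_1),\dots,\ell(y_r))$ is not possible.

Lowering the levels preserves possibility, and enlarging the ruler preserves refutation.

Fix an initial ruler $\mathcal R_0$ consisting of at most $N/\varepsilon$ anchors. A tuple $y\in E$ is *regular* if both of the following hold.

- All $q(y_i)$ exist and are better than $y$. In particular, $y$ is not an anchor.
- For all $i\ne j$, some tuple of $\mathcal R_0$ lies weakly between $q(y_i)$ and $q(y_j)$.

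The *star* of a regular tuple consists of its *head* $y$ and its anchors $q(y_1),\dots,q(y_r)$. If $r=0$, every tuple of $E$ is regular.

**Lemma 2.** There is $M=\tilde O(t)$, computable from $d,n,t$, such that every set $Y$ of $M$ regular tuples contains a tuple that is refuted by $\mathcal R_0$ together with the stars of the other tuples of $Y$.

The bound $M$ does not grow with the number of vertices. Procedure *Sieve* uses this as follows. Given a set $Y$ of regular tuples, it starts from $\mathcal R=\mathcal R_0$ and runs $\lceil\log_2(n/\varepsilon)\rceil$ rounds. Each round picks $2M-1$ random tuples of $Y$ that are neither refuted nor already picked, or all of them if fewer remain. It then adds their stars to $\mathcal R$. The final ruler has at most $\rho=\tilde O(t)$ tuples, where $\rho$ depends only on $d,n,t$.

**Lemma 3.** If the tuples of $Y$ have $\tilde O(t)$ vertices in total, Sieve asks $\tilde O(t)$ questions. With probability at least $1-\varepsilon$, its ruler refutes all of $Y$ when $r\ge1$, and all but at most one tuple when $r=0$.

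## V. k-ISM with Arbitrary Cardinalities

Refutation uses the true levels, and we cannot afford to learn these for all vertices. Instead, we predict a threshold for each vertex and verify the predictions a page at a time. Some vertices fall below their thresholds. There may be too many to list, but we can sample them and make new predictions for them. We assume $r\ge1$ until Section V-D.

### A. Preliminaries

We use four standard facts.

**F1 (Sign patterns [13]).** Any $h$ linear forms in $\Delta$ variables have at most $(2h+1)^\Delta$ sign patterns.

**F2 (Occam bound [14]).** Fix a distribution and $W$ sets. With probability at least $1-\varepsilon$, a sample of $\lceil\varepsilon^{-1}\ln(W/\varepsilon)\rceil$ independent points meets each of the sets that has measure greater than $\varepsilon$.

**F3 (Bounded differences [15]).** Let $f_1,\dots,f_W$ be functions of $h$ independent variables, each changing by at most $1$ when one variable changes. Then $\mathbb E\max_j(\mathbb Ef_j-f_j)\le\sqrt{(h/2)\ln W}$.

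**F4 (Multiplicative weights [16]).** Let $\pi_1$ be uniform on a finite set $\Omega$. Let $\pi_{a+1}(z)\propto\pi_a(z)(1-\varepsilon c_a(z))$, where $\varepsilon\le1/2$ and the losses $c_a:\Omega\to[-1,1]$ are arbitrary. Over $\lceil\varepsilon^{-2}\ln(2|\Omega|)\rceil$ rounds, the average of $\langle\pi_a-\sigma,c_a\rangle$ is at most $2\varepsilon$ for every distribution $\sigma$.

### B. Information Maintenance

A *test* for a vertex $v$ is a pair $(q,p)$, where $q$ is an anchor of $v$ and the *reference* $p$ is a ruler tuple. The vertex *fails* the test for a user $u$ if $u\cdot q<u\cdot p$. We also allow a dummy test that always fails.

A *filter* $\mathcal F$ on $V_i$ assigns a set of tests to each vertex. It *catches* the vertices that fail at least one of their tests. Its *catch* for the actual user is denoted by the plain letter $F$. The algorithm knows $\mathcal F$ but in general does not know $F$.

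The tests in our filters come from at most $\Lambda^r$ calls of procedure *Refine* below. Each call has one core and one ruler, and creates at most one test per vertex. The next two lemmas concern such filters.

**Lemma 4.** With $\tilde O(t)$ questions we can decide whether $F=\emptyset$. If $F\ne\emptyset$, we can draw $\tilde O(t)$ independent uniform samples from $F$ with $\tilde O(t)$ expected questions.

A page detects vertices that fail one test *or* another. We also need the vertices caught by one filter *and* another. This is feasible because all tests of a vertex $v$ are thresholds on the same number $w\cdot v$.

**Lemma 5.** Given filters $\mathcal F,\mathcal G$ on $V_i$ with $F\ne\emptyset$, a procedure *Intersect* asks $\tilde O(t)$ expected questions and returns a filter $\mathcal F'$. This filter gives each vertex either its tests from $\mathcal F$ or its tests from $\mathcal G$. With probability at least $1-2\Lambda\varepsilon$,
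$$|F'|\le|F\cap G|+|F|/4.$$

### C. Tuple Selection

Refine receives filters on $V_1,\dots,V_r$ with nonempty catches $F_1,\dots,F_r$. Let $P$ be the distribution that picks $i\in[r]$ uniformly and then a uniform vertex of $F_i$. A *batch* is a sequence of $N$ independent samples from $P$. A set of positions *spans* $y\in E$ if it carries all vertices of $y$.

**Step 1: Anchors.** Draw $1/\varepsilon$ batches and let their vertices be the core. Draw $\tilde O(t)$ further vertices and scan $L(v)$ for each distinct one. Find by LP a vector $u$ consistent with the answers. For every $v$ with $L(v)\neq\emptyset$, let $q(v)$ be the cheapest tuple of $L(v)$ under $u$, breaking ties by a fixed order.

**Step 2: Ruler.** Draw $1/\varepsilon$ new batches and let their anchors form $\mathcal R_0$. In any later batch, a position carrying $v$ is *bad* if one of the following holds, and *good* otherwise.

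- (B1) The batch spans a tuple $y$ with vertex $v$, and either $y\prec q(v)$ or $v$ has no anchor.
- (B2) The vertex $v$ and the vertex at some other position have anchors with no tuple of $\mathcal R_0$ weakly between them.

Draw $h=\lceil\rho\ln(n+1)/(\varepsilon^2N)\rceil$ new batches and find their bad positions. Collect the non-anchor tuples that are spanned by the good positions of one of these batches. These tuples are regular. Run Sieve on them to obtain $\mathcal R$.

To describe what this achieves, let $\Omega$ be the set of pairs $(v,\ell)$ with $0\le\ell\le|\mathcal R|$, where $\ell=0$ if $v$ has no anchor. In a sequence $Z$ over $\Omega$, a *conflict* is a set of $r$ positions carrying $(y_1,\ell_1),\dots,(y_r,\ell_r)$, where $y\in E$ is not an anchor and $(y;\ell_1,\dots,\ell_r)$ is possible.

Let $\phi(Z)$ be the least total of nonnegative weights on the positions that gives every conflict weight at least $1$. The function $\phi$ is symmetric, and appending a position increases it by an amount in $[0,1]$. For a distribution $\pi$ on $\Omega$, put $\Phi(\pi)=\mathbb E_{Z\sim\pi^N}\phi(Z)$. Let $\hat P$ be the law of $(v,\ell(v))$ for $v\sim P$.

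**Lemma 6.** Over the randomness of Steps 1 and 2, $\mathbb E\,\Phi(\hat P)\le7\varepsilon N$.

Any distribution $\pi$ on $\Omega$ suggests thresholds. For $v\in V_i$, let $\theta_\pi(v)$ be the least $\ell$ with $\pi\{(v,\ell'):\ell'\le\ell\}\ge\kappa/\nu_i$, or $\infty$ if there is none. The set $B_\pi=\{(v,\ell):\ell<\theta_\pi(v)\}$ satisfies $\pi(B_\pi)\le r\kappa$, because $|V_i|\le\nu_i$.

Let $H_\pi$ be the set of non-anchor tuples $y\in E$ whose thresholds are all finite and for which $(y;\theta_\pi(y_1),\dots,\theta_\pi(y_r))$ is possible.

**Lemma 7.** For every $\pi$, we have $\mu(H_\pi)\le r2^{r+1}\Phi(\pi)/t$.

We therefore want a known distribution $\pi$ that has few conflicts and whose thresholds are seldom violated under $\hat P$.

**Step 3: Thresholds.** Run the update of F4. In round $a$, choose $j\in\{0,\dots,N-1\}$ uniformly. Form $Z$ from $j$ fresh samples of $\hat P$ and $N-1-j$ samples of $\pi_a$, and use the loss
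$$c_a(z)=\phi(Z,z)-\phi(Z)-\frac\varepsilon\kappa\,\mathbf 1[z\in B_{\pi_a}].$$
Let $\pi$ be the distribution of a uniformly random round. Give $v$ no test if $\theta_\pi(v)=0$, the dummy test if $\theta_\pi(v)=\infty$, and the test $(q(v),p_{\theta_\pi(v)})$ otherwise. The *exceptional set* $X$ of this call consists of $H_\pi$ and all anchors.

**Lemma 8.** Refine asks $\tilde O(t+|E_0|/k)$ expected questions and has the following properties.

(a) If a user sorts $\mathcal R$ as $w$ does and has favorite $y\in E\setminus X$, then some vertex of $y$ fails its new test for that user.

(b) For each $i$, the expected fraction of $F_i$ that fails the new tests for $w$ is $O(\kappa)$.

(c) $\mathbb E\,\mu(X)\le O(\varepsilon/\kappa)+|V|/|E_0|$.

### D. Analysis

Let $g=\Lambda^d(\rho+d(4d)^dkt)$ and $n_0=g\Lambda/\varepsilon^2$. Both are $\tilde O(kt)$. Algorithm 1 maintains a candidate set $\mathcal C$. In each round it finds at most $g$ comparisons that prune many tuples of a much larger random sample.

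**Algorithm 1: AR-Filter**

```
C ← D
while |C| > n0 do
    E0 ← a uniformly random n0-subset of C; apply Lemma 1 to E0
    if r = 0 then run Sieve on E, else run Descend(1)
    unless the round was aborted:
        Γ ← the comparisons of consecutive tuples in this round's rulers,
            together with the outcomes of the recorded tests
        remove from C all tuples pruned by Γ
scan C and return its best tuple

Descend(i):
    if i = r+1 then run Refine on the current filters and return
    filter i ← the dummy test on every vertex of V_i
    repeat Λ times
        Descend(i+1)
        G ← the filter of all tests on V_i created during that call
        filter i ← Intersect(filter i, G)
        if filter i has an empty catch then record its tests and return
    abort the round
```

**Lemma 9.** For every $E_0$, a round asks $\tilde O(t)$ expected questions. With probability at least $3/4$, it produces a set $\Gamma$ of at most $g$ true comparisons that prunes at least $\gamma n_0/2$ tuples of $E_0$.

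**Theorem 2.** Fix $d$. For every dataset with $m$ numerical attributes of $b$ bits and every tie-free linear user who answers without error, AR-Filter always returns the favorite. It asks $\tilde O(t^*+mb)$ questions in expectation and runs in expected polynomial time.

**Corollary 1.** In this model, let $d$ be fixed and $b=O(\log n)$. The optimal worst-case expected number of questions for k-ISM on at most $n$ tuples is $\min\{n/k,\ t^*+m\}$, up to polylogarithmic factors in $n$ and an additive constant.

## VI. Conclusion

For a fixed number $d$ of equally large categorical attributes, showing $k$ tuples per question divides their worst-case cost by about $k^{1/d}$. Each numerical attribute of logarithmic precision adds about one question, whatever the page size. Both statements hold up to polylogarithmic factors, until paging through the dataset becomes cheaper. It remains open whether a deterministic algorithm achieves the same bound, and whether the hidden factor can be made polynomial in $d$.

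## Appendix: Proofs

**Proof of Theorem 1.** We build $h$ blocks of $2k$ tuples, where $h\le n/(2k)$. Each block has private coordinates, on which the other blocks are zero. On these coordinates its tuples are distinct 0/1 vectors with exactly $j$ ones. All remaining attributes are constant. There are two constructions.

- If $h\le t^*/4$, let $j$ attain the maximum defining $t^*$. Then $s_1,\dots,s_j\ge t^*$. Give each block $\lfloor s_i/h\rfloor\ge2s_i/t^*$ private values of each attribute $i\le j$. They form at least $2k$ combinations.
- If $h\le m/(2\lceil\log_22k\rceil)$, let $j=\lceil\log_22k\rceil$. Give each block $2j$ numerical attributes, holding $j$ bits and their complements.

So we can take $h\ge c'\min\{n/k,\ t^*+m/\log k\}-1$ for an absolute constant $c'>0$.

Choose a uniformly random *secret* $x_a$ in each block $a\in[h]$, independently. User $w_0$ charges $(j+1)^a$ for each private coordinate of block $a$ that $x_a$ does not use, and nothing for the other coordinates. Secrets cost $0$. The other tuples of block $a$ cost between $(j+1)^a$ and $j(j+1)^a$. User $w_a$ additionally lowers every private coordinate of block $a$ by $1/(2j)$. We break ties with one fixed, tiny perturbation. Then $w_a$ has favorite $x_a$, and it answers like $w_0$ on every question that omits $x_a$.

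Consider a run of at most $Q$ questions against $w_0$. At each question, *open* the following blocks by revealing their secrets:

1. every block of which more than $k$ distinct tuples have been shown;
2. every block whose secret is shown;
3. the lowest-numbered block occurring in the question.

The revealed information determines the answer. Given this information, the secret of an unopened block is uniform among its unshown tuples, of which there are at least $k$. So rule 2 opens at most one new block per question in expectation. Rules 1 and 3 each open at most $Q$ blocks in total. Hence at most $3Q$ secrets are shown in expectation.

Now suppose that an algorithm asks at most $\bar Q$ expected questions for every user. When limited to $6\bar Q$ questions, it still succeeds with probability at least $1/2$. If it succeeds against $w_a$, then its run against $w_0$ with the same secrets and coins shows or returns $x_a$. Summing over $a$ gives $h/2\le18\bar Q+1$. □

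**Proof of Lemma 1.** For nonempty $I\subseteq[d]$, let $\mu_I(y)$ be the fraction of $E_0$ that agrees with $y$ on $I$. Discard each $y$ with $\mu_{\{i\}}(y)<1/(2ds_i)$ for some $i$. This discards at most half of $E_0$.

For each remaining $y$ and each $I$, let $\nu_I$ be the power of two with $1/\nu_I\le\mu_I(y)<2/\nu_I$. It has at most $\Lambda$ possible values. Let $E$ be a largest class of tuples that agree on all $\nu_I$. Then (a) holds. Moreover, $E$ has at most $\nu_I$ projections on $I$, and $\nu_{\{i\}}\le4ds_i$.

Choose a partition of $[d]$ that minimizes $\prod_I\max\{1,\nu_I/t\}$. The partition into singletons shows that the minimum is at most $(4d)^dk$. Let $I_1,\dots,I_r$ be the parts with $\nu_I>t$, and put $\nu_i=\nu_{I_i}$. This gives (b).

Let $I=\bigcup_{j\in J}I_j$. Merging these parts cannot lower the product, so $\max\{1,\nu_I/t\}\ge\prod_{j\in J}(\nu_j/t)>1$. Together with $\mu_I(y)<2/\nu_I$, this gives (c). □

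**Proof of Lemma 2.** Let $z(y)=y-\sum_iq(y_i)$. Since
$$z(y)=\Big(y-\sum_iy_i\Big)-\sum_i\big(q(y_i)-y_i\big),$$
this integer vector is supported on core coordinates. In a sum of at most $n$ such vectors, categorical entries have absolute value at most $(r+1)n$ and numerical entries at most $(r+1)n2^b$. Since $mb\le t$, we can choose $a=\tilde O(t)$ such that there are at most $2^a$ such sums and $a\ge N/\varepsilon+2$.

Put $\beta=2^{17(r+1)^2}$ and $M=4(r+1)\beta a$. Any larger $M$ then works too, so we may afterwards take the maximum over $r\le d$.

*Marks.* Sort the $(r+1)M$ members of the stars of $Y$, with repetitions. Mark the first, the last and every $\beta$-th member, and also mark all of $\mathcal R_0$. The number $B$ of marks is at most $5(r+1)^2a\le M/2$. A *gap* is the open interval between two consecutive marks. Each gap contains fewer than $\beta$ members.

For each mark outside $\mathcal R_0$, set aside one tuple of $Y$ whose star contains it. Let $Y'$ be the remaining tuples, so $|Y'|\ge M/2$. For every $y\in Y'$, all marks belong to $\mathcal R_0$ or to stars of other tuples. Also $y$ lies in a gap, since it is not an anchor and was not set aside. By regularity, no gap contains two anchors of $y$.

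*An identity.* Call $A\subseteq Y'$ *separated* if no gap meets the stars of two different tuples of $A$. When a separated set is built one tuple at a time, each choice excludes at most $(r+1)\beta$ tuples, including itself. So each of the first $a$ steps has at least $M/4$ choices. There are thus at least $(M/4)^a/a!\ge\beta^a$ separated sets of size $a$.

For each such set $A$, record:

1. for every gap, whether the stars of $A$ put in it nothing, a head, an anchor, or both;
2. for every mark, how many times it occurs as an anchor in these stars;
3. the sum $\sum_{y\in A}z(y)$.

There are at most $4^B\cdot2^{B+ra}\cdot2^a<\beta^a$ records, so two different sets $A,A'$ have the same record. Deleting their common tuples keeps the records equal. We may therefore assume that they are disjoint and nonempty.

Let $G$ be the worst gap that contains a head. It contains one head $y\in A$ and one head $y'\in A'$. Anchors are better than their heads, so all worse gaps are unoccupied. Equality of the sums gives
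$$y=\sum_{x\in A'}x-\sum_{x\in A\setminus\{y\}}x+\sum_{x\in A}\sum_iq(x_i)-\sum_{x\in A'}\sum_iq(x_i).\tag{1}$$

*Refuting $y$.* Take the ruler formed by $\mathcal R_0$ and the stars of $Y\setminus\{y\}$. Let $u$ sort it as $w$ does and give each $y_i$ at least its true level. Then $u$ keeps every member of another star in its gap. It may move an anchor of $y$ out of its gap, but only toward higher cost.

Apply $u$ to (1) and group the terms by gap. Anchors at marks cancel. For a gap whose endpoints have $u$-costs $\lambda<\lambda'$, there are the following cases.

- A gap other than $G$ that holds only heads or only anchors contributes at least $\lambda-\lambda'$. Indeed, the positive term costs at least $\lambda$. The negative term comes from a star other than that of $y$, so it costs at most $\lambda'$.
- A gap other than $G$ that holds both contributes $u\cdot(x'-q')-u\cdot(x-q)$. Here $q,q'$ are anchors of the heads $x,x'$, and neither head is $y$. Both differences lie in $[0,\lambda'-\lambda]$, so the contribution is again at least $\lambda-\lambda'$.
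- The gap $G$ contributes $u\cdot y'$, or $u\cdot(y'-q')+u\cdot q$ with anchors $q'$ of $y'$ and $q$ of $y$. Either is at least the cost of the better endpoint of $G$.

The widths of the gaps before $G$ telescope. Hence $u\cdot y$ is at least the cost of the best mark. That mark is a different tuple, so $y$ is not the favorite of $u$. □

**Proof of Lemma 3.** In each round, sort the ruler together with the anchors of the vertices of $Y$. This takes $\tilde O(t)$ questions and gives all levels needed to decide refutation.

Among any $2M$ regular tuples, fewer than $M$ are not refuted by $\mathcal R_0$ and the other stars. Otherwise $M$ of them would contradict Lemma 2. By symmetry, a random unpicked tuple is refuted by the $2M-1$ picked stars with probability at least $1/2$. So the expected number of tuples that are neither picked nor refuted halves in each round, and is finally at most $\varepsilon$.

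A picked tuple is refuted unless it is the best tuple of the ruler. For $r\ge1$ it cannot be the best, because its anchors are in the ruler. □

**Proof of Lemma 4.** Given $W\subseteq V_i$ and $h\geq1$, we first show how to list $W\cap F$, stopping once $h$ vertices have been found. Vertices with a dummy test need no question.

For each reference $p$, repeatedly show $p$ with the anchors of $k-1$ pending tests that use it, or of all such tests if fewer remain. If $p$ wins, all these tests are passed. Otherwise the winner is the anchor of a caught vertex, which we output and whose tests we drop. There are $\tilde O(t)$ references and $\tilde O(kt)$ tests, so this takes $\tilde O(t)+h$ questions. Taking $W=V_i$ and $h=1$ decides emptiness.

To sample, consider an infinite sequence of independent uniform vertices of $V_i$. Its first $h$ caught entries are independent and uniform in $F$. The listing procedure decides whether a prefix contains $h$ caught entries. Doubling and binary search find the shortest such prefix with $O(\log(hn))$ expected calls. That prefix has at most $h$ distinct caught vertices, so one more call lists them all. □

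**Proof of Lemma 5.** For a vector $u$, define the *cut* of a test $(q,p)$ of $v$ as $u\cdot(p-q+v)$. The cut of the dummy test is $+\infty$. The cut of a filter at $v$ is the largest cut of its tests, or $-\infty$ if there are none. The filter catches $v$ for $u$ exactly when $u\cdot v$ is below this cut.

Let $W_u$ be the set of vertices at which the cut of $\mathcal F$ is at most the cut of $\mathcal G$. Cuts depend only on core coordinates and on coordinates of references, which number $\tilde O(t)$ in all. By F1, there are $\exp(\tilde O(t))$ different sets $W_u$.

Start with $\mathcal F'=\mathcal G$ and repeat the following $\Lambda$ times.

1. Draw $\tilde O(t)$ samples from $F$, and also from $F'$ if it is nonempty.
2. Ask all tests of the sampled vertices in both filters, and find $u$ consistent with the answers.
3. In $\mathcal F'$, replace the tests of every vertex of $W_u$ by its tests from $\mathcal F$.

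By consistency, $W_u$ contains every sampled vertex of $G\setminus F$ and no sampled vertex of $F\setminus G$. Also $F'\setminus F\subseteq G\setminus F$ at all times. By F2, except with probability $2\varepsilon$ per repetition, $W_u$ misses at most $\varepsilon|F'|$ vertices of $F'\setminus F$ and contains at most $\varepsilon|F|$ vertices of $F\setminus G$.

Thus $x=|F'\setminus F|$ is replaced each time by at most $\varepsilon(|F|+x)$. At the end, $x\le2\varepsilon|F|+\varepsilon^\Lambda n\le3\varepsilon|F|$ and $|F'\cap F|\le|F\cap G|+\Lambda\varepsilon|F|$. The claim follows from $(\Lambda+3)\varepsilon\le1/4$. □

**Proof of Lemma 6.** We first show that a fixed position of a fresh batch is bad with probability at most $5\varepsilon$. Let it carry $v$, and let $q_w(v)$ be the best tuple of $L(v)$.

The anchor map produced by a vector $u$ is determined by the signs of at most $n^2$ linear forms in the core coordinates. By F1 and F2, the $\tilde O(t)$ samples of Step 1 give $\Pr[q(v)\ne q_w(v)]\le2\varepsilon$.

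Next consider (B1) with $q_w$ in place of $q$. Condition on $v$ and replace our position by a fresh sample. The resulting batch and the $1/\varepsilon$ core batches are independent and identically distributed. Score each batch by the least cost of a tuple of $E$ that has vertex $v$ and has its other vertices in that batch, or by $\infty$ if there is none. The event implies that our batch has the strictly smallest score. Its probability is therefore at most $\varepsilon$.

For (B2), condition on $q$ and pool our batch with the $1/\varepsilon$ batches that define $\mathcal R_0$. Sort the positions that have anchors by their anchors, breaking ties at random. Under (B2), one of the at most two neighbors of our position belongs to our batch. By exchangeability, this has probability at most $2\varepsilon$. The three bounds add up to $5\varepsilon$.

If Sieve succeeds, every conflict in the $h$ batches of Step 2, taken with their true levels, contains a bad position. So the expected sum of $\phi$ over these batches is at most $6\varepsilon hN$.

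Finally, condition on the anchors. For each fixed ruler of at most $\rho$ tuples, this sum is a function of $hN$ independent samples, and it changes by at most $1$ when one sample changes. Its mean is $h\Phi(\hat P)$, computed for that ruler. There are at most $(n+1)^\rho$ such rulers. By F3, the ruler actually chosen satisfies
$$h\,\mathbb E\,\Phi(\hat P)\le6\varepsilon hN+\sqrt{hN\rho\ln(n+1)/2}\le7\varepsilon hN.\qquad\square$$

**Proof of Lemma 7.** Write $H=H_\pi$ and $\tau_i=t/\nu_i$. Draw $Z\sim\pi^N$. Keep only positions carrying a pair $(v,\ell)$ with $\ell\le\theta_\pi(v)<\infty$. Thin these independently, so that each $v\in V_i$ with a finite threshold is kept at a given position with probability exactly $\kappa/\nu_i$. Since lowering levels preserves possibility, any $r$ kept positions that span a tuple of $H$ form a conflict.

Split the positions into $r$ segments of length $t/\kappa$. For $\mathbf a=(a_1,\dots,a_r)$ with $a_i$ in segment $i$, let
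$$\xi_{\mathbf a}=\frac{\mu\{y\in H:\ y_i\text{ is kept at }a_i\text{ for all }i\}}{\tau_1\cdots\tau_r}.$$
Then $\mathbb E\sum_{\mathbf a}\xi_{\mathbf a}=\mu(H)$.

Fix $J\ne\emptyset$, and sum $\mathbb E\,\xi_{\mathbf a}\xi_{\mathbf a'}$ over the pairs $\mathbf a,\mathbf a'$ that agree exactly on $J$. Only pairs of tuples that share their vertices in $J$ contribute. By Lemma 1(c), the sum is at most
$$\sum_{y\in H}\frac{\mu\{y'\in H:y'_j=y_j\text{ for all }j\in J\}}{|E_0|\prod_{j\in J}\tau_j}\le\frac{2\mu(H)}t.$$
Hence the loads $\xi^a=\sum_{\mathbf a\ni a}\xi_{\mathbf a}$ satisfy $\mathbb E\sum_a(\xi^a)^2\le r2^{r+1}\mu(H)/t$.

Let $x_a\in[0,1]$ be weights that attain $\phi(Z)$. Then
$$\sum_{\mathbf a}\xi_{\mathbf a}\le\sum_ax_a\xi^a\le\Big(\phi(Z)\sum_a(\xi^a)^2\Big)^{1/2}.$$
Taking expectations and applying Cauchy–Schwarz gives $\mu(H)^2\le\Phi(\pi)\,r2^{r+1}\mu(H)/t$. □

**Proof of Lemma 8.** Refine draws $\tilde O(t)$ samples from $P$, using Lemma 4. Their levels, and condition (B2), are found by sorting. Step 1 scans one list per distinct sampled vertex. So does the check of (B1) in each of the $h=\tilde O(1)$ batches. In each such pass, a tuple lies in at most $r$ lists. Together with Lemma 3, this gives the bound on questions.

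For (a), suppose that no vertex of $y$ fails. Then all its thresholds are finite and the user's levels reach them. So $y$ is an anchor or belongs to $H_\pi$, contrary to $y\notin X$.

For (b) and (c), condition on the history before round $a$ of Step 3. Let $\Phi_j$ be the expectation of $\phi$ on $j$ samples of $\hat P$ and $N-j$ samples of $\pi_a$. Then
$$\mathbb E\,\langle\pi_a-\hat P,\ \phi(Z,\cdot)-\phi(Z)\rangle=\frac1N\sum_{j=0}^{N-1}(\Phi_j-\Phi_{j+1})=\frac{\Phi(\pi_a)-\Phi(\hat P)}N.$$
The losses lie in $[-1,1]$, so F4 with $\sigma=\hat P$ yields
$$\mathbb E\Big[\frac{\Phi(\pi)-\Phi(\hat P)}N+\frac\varepsilon\kappa\big(\hat P(B_\pi)-\pi(B_\pi)\big)\Big]\le2\varepsilon.$$
By Lemma 6 and $\pi(B_\pi)\le r\kappa$,
$$\frac{\mathbb E\,\Phi(\pi)}N+\frac\varepsilon\kappa\,\mathbb E\,\hat P(B_\pi)\le(9+r)\varepsilon.$$
Both terms are nonnegative. The failing fraction of $F_i$ is at most $r\hat P(B_\pi)$, which gives (b). Lemma 7 and $N=rt/\kappa$ give $\mathbb E\,\mu(H_\pi)=O(\varepsilon/\kappa)$. There are at most $|V|$ anchors, so (c) follows. □

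**Proof of Lemma 9.** If $r=0$, a refuted tuple is pruned by the order of the ruler alone. The claim then follows from Lemma 3 and $|E|-1\ge\gamma n_0/2$.

Let $r\ge1$. A round makes at most $\Lambda^r$ calls of Refine and at most $r\Lambda^r$ calls of Intersect. Since $n_0/k=\tilde O(t)$, it asks $\tilde O(t)$ expected questions. Also $|\Gamma|\le\Lambda^r(\rho+|V|)\le g$.

*Success.* Lemmas 5 and 8 hold conditionally on the history before each call. Using Markov's inequality, a union bound and $|V|/n_0\le\varepsilon$, we bound three events.

- Some call of Refine creates tests that are failed by more than a $1/(4\Lambda^r)$ fraction of some $F_i$. This has probability $O(\kappa\Lambda^{2d})$.
- Some call of Intersect violates its bound. This has probability $O(\varepsilon\Lambda^{d+1})$.
- The exceptional sets have total measure above $\gamma/2$. This has probability $O(\Lambda^d\varepsilon/(\kappa\gamma))$.

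Each bound is $O(1/K)$, so with probability at least $3/4$ none of the events occurs. In that case, every iteration of Descend$(i)$ has $|F_i\cap G|\le|F_i|/4$ and therefore at least halves $|F_i|$. The catch is empty within $\Lambda$ iterations, so the round is not aborted.

*Pruning.* It remains to show that $\Gamma$ prunes every $y\in E$ outside all exceptional sets. Suppose instead that a user $u$ satisfies $\Gamma$ and has favorite $y$. We claim that in every call Descend$(i)$, some $y_j$ with $j<i$ fails, for $u$, a test created during that call.

For $i=r+1$ this is Lemma 8(a). Assume the claim for $i+1$, and suppose that it is false for some call Descend$(i)$. Then in every iteration of that call, $\mathcal G$ catches $y_i$ for $u$. So does the initial filter. Intersect gives $y_i$ the tests of one of its two inputs, so the final filter also catches $y_i$ for $u$. But that filter has an empty catch for $w$. It therefore has no dummy test, and $\Gamma$ states that all its tests are passed. This contradiction proves the claim.

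For $i=1$ the claim asserts an index $j<1$, which is impossible. So no such $u$ exists. □

**Proof of Theorem 2.** Only true comparisons are used for pruning, so the favorite never leaves $\mathcal C$.

Fix a set $\Gamma$ that prunes less than a $\gamma/4$ fraction of $\mathcal C$. By Hoeffding's inequality for sampling without replacement, it prunes at least a $\gamma/2$ fraction of $E_0$ with probability at most $\exp(-\gamma^2n_0/8)\le\exp(-K^2g\Lambda/8)$. There are at most $(n^2+1)^g\le e^{2g\Lambda}$ sets of at most $g$ comparisons. So the probability that any such set does so is at most $1/4$.

By Lemma 9, each round therefore removes at least a $\gamma/4$ fraction of $\mathcal C$ with probability at least $1/2$. There are $O(\Lambda/\gamma)$ rounds in expectation, each asking $\tilde O(t)$ expected questions. The final scan asks $O(n_0/k)=\tilde O(t)$ questions.

Consistency, possibility and pruning are feasibility problems for systems of strict linear inequalities of polynomial size. The value $\phi(Z)$ is an LP with at most $N^r$ covering constraints. The set $\Omega$ has polynomial size, and Step 3 makes polylogarithmically many rational updates. For fixed $d$, the expected running time is therefore polynomial. □

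**Proof of Corollary 1.** For the upper bound, use AR-Filter or a scan of $\mathcal D$, whichever has the smaller bound. The lower bound is Theorem 1, since $\log k\le\log n$. □
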